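\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Semiparametric Efficiency under Arbitrary Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a model defined by moment constraints, finite in number or not, the distributions compatible with a given value of the parameter form a convex set. We show that in every dominated model with this property, a single estimator attains the semiparametric efficiency bound wherever the efficient influence function is a strict derivative of the parameter for the Hellinger distance. No compactness, entropy or rate condition is placed on the nuisance, and no preliminary estimator is assumed. Strictness is necessary outside a meager set, and it cannot be replaced by ordinary differentiability. The result applies to general latent variable models and to known marginals, and it persists under approximate constraints.
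\end{abstract}

\noindent \textbf{Keywords}: Efficiency Bound; GMM; Convex Model; Approximate Constraint.

\section{Introduction}

We study the estimation of a parameter $\theta_0\in\Theta\subset\mathbb R^d$ from independent observations $X_1,\dots,X_n$ with law $\mu$, when all that is known of $\mu$ is a family of constraints
\begin{equation}\label{eq0} \int \Phi_j(\theta_0,x)\,d\mu(x)\le 0,\qquad j\in J. \end{equation}
The index set is arbitrary, and an equality counts as two inequalities. Conditional moment restrictions, symmetry and known marginals are of this type. So are mixture and fixed effects models, up to closure, although their functions $\Phi_j$ are seldom explicit. The only feature of \eqref{eq0} that we use is that the set $\M_\theta$ of laws compatible with $\theta$ is convex.

For finitely many equalities, the efficiency bound is attained by the generalized method of moments (GMM) and by empirical likelihood, see Hansen (1982), Chamberlain (1987) and Qin and Lawless (1994). Rochet (2010) describes the first method as a smooth extension of the parameter beyond the model, and the second as a projection on the convex sets $\M_\theta$. He shows that GMM stays efficient when the constraint is computed with an error $o(n^{-1/2})$, and recalls that in other models the bound may be out of reach. Indeed, Ritov and Bickel (1990) exhibit smooth parameters with a finite bound that cannot be estimated at any polynomial rate. Differentiability is essentially necessary for regular estimation (van der Vaart (1991)), but it is far from sufficient.

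We prove that the two ingredients isolated by Rochet, smoothness of the parameter and convexity of the sets $\M_\theta$, are together sufficient. Our estimator depends only on the family $(\M_\theta)$. It is also essentially unimprovable: the laws at which another estimator is efficient and ours is not form a meager set.

Convexity has long been known to help. Bickel (1982) used it to remove the bias of an estimated score. His construction, like those of Schick (1986) and Klaassen (1987), takes as inputs a $\sqrt n$-consistent estimator and a suitable estimate of the efficient score, which have to be supplied model by model. For mixtures this has been done under additional structure, see Pfanzagl (1990), Bhanja and Ghosh (1992) and, by likelihood methods, van der Vaart (1996), Gassiat et al.\ (2018) and Franssen et al.\ (2024). Arga\~naraz and Escanciano (2026) characterize the existence of informative orthogonal moments, and leave their feasibility to model-specific conditions.

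A second line of work starts from tests between convex sets (Le Cam (1986), Birg\'e (2006)). It shows that two-point lower bounds are attained, up to constant or logarithmic factors, for linear and related functionals on convex classes. See Donoho and Liu (1991), Juditsky and Nemirovski (2009, 2018) and Polyanskiy and Wu (2019). We apply this duality to the remainder in a linear approximation of the parameter, where the loss of a constant is harmless. The main difficulty is that the approximation holds only on a Hellinger ball around $\mu$, and that without compactness $\mu$ cannot be located at any known rate. Convexity is used a second time to let the data check the approximation.

Section \ref{sec2} describes the model. Section \ref{sec3} gives the estimator, the main theorem, its converse and two applications. Approximate constraints are treated in Section \ref{sec4}. The proofs are gathered in the Appendix.

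\section{The model}\label{sec2}

The sample space $\mathcal X$ carries a countably generated $\sigma$-field and a $\sigma$-finite measure $\lambda$, which we may take to be a probability. Let $\mathcal P$ be the set of probability measures dominated by $\lambda$. The densities of $\mu,\nu,\nu'$ are always denoted by $p,q,q'$. We write $\nu f=\int f\,d\nu$, and $\Vert\cdot\Vert$, $\Vert\cdot\Vert_2$, $\Vert\cdot\Vert_\mu$ for the Euclidean, $L^2(\lambda)$ and $L^2(\mu)$ norms. The set $\mathcal P$ is endowed with the Hellinger distance $H(\nu,\nu')=\Vert\sqrt q-\sqrt{q'}\Vert_2$, for which it is separable.

The model is $\M=\bigcup_{\theta\in\Theta}\M_\theta$, with $\M_\theta\subset\mathcal P$ and $\mu\in\M_{\theta_0}$. We call the sets $\M_\theta$ the \textit{fibers}.

\begin{definition} A \textit{submodel} with score $\ell\in L^2(\mu)^d$ is a family $\mu_s\in\M_s$, defined for $s$ near $\theta_0$, whose densities satisfy
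$$\big\Vert\sqrt{p_s}-\sqrt p-\tfrac12(s-\theta_0)^\top\ell\sqrt p\,\big\Vert_2=o(\Vert s-\theta_0\Vert).$$
\end{definition}

\begin{definition} A centered function $\psi\in L^2(\mu)^d$ is a \textit{strict gradient} at $\mu$ if for every $\eps>0$ there is $\delta>0$ such that
\begin{equation}\label{strict}
\Big\Vert s'-s-2\int\psi\sqrt p\,(\sqrt{q'}-\sqrt q)\,d\lambda\Big\Vert\le\eps\big(H(\nu,\nu')+\Vert s-\theta_0\Vert+\Vert s'-\theta_0\Vert\big)
\end{equation}
for all $s,s'\in\Theta$ and all $\nu\in\M_s$, $\nu'\in\M_{s'}$ within distance $\delta$ of $\mu$. If this is required only for $(s,\nu)=(\theta_0,\mu)$, we call $\psi$ a \textit{Hellinger gradient}.
\end{definition}

Our assumptions are the following.
\begin{itemize}
\item \textbf{Assumption 1:} $\Theta$ is bounded, and every fiber is nonempty and convex.
\item \textbf{Assumption 2:} $\theta_0$ is interior to $\Theta$. There is a centered $\psi\in L^2(\mu)^d$, with $B=\mu(\psi\psi^\top)$ invertible, such that $\mu(\psi\ell^\top)=\mathrm{Id}$ for every score $\ell$, and $B^{-1}\psi$ is a limit of scores in $L^2(\mu)^d$.
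\item \textbf{Assumption 3:} $\psi$ is a strict gradient at $\mu$.
\end{itemize}
Assumption 2 is the usual setting of efficiency theory. It determines $\psi$, which is the efficient influence function, and $B$ is the efficiency bound. An estimator $T_n$ is \textit{efficient} at $\mu$ if
\begin{equation}\label{lin} T_n=\theta_0+\frac1n\sum_{i=1}^n\psi(X_i)+o_P(n^{-1/2}). \end{equation}
This is equivalent to being regular with limit law $\mathcal N(0,B)$, see Lemma 25.23 in van der Vaart (1998).

Assumption 3 holds, for instance, if the parameter extends to a continuously differentiable function of $\sqrt q\in L^2(\lambda)$ with derivative $2\psi\sqrt p$ at $\mu$. It has a second form, which is easier to check. For bounded $g$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{conv}
\Big\Vert(\nu'-\nu)g-2\int\psi\sqrt p\,(\sqrt{q'}-\sqrt q)\,d\lambda\Big\Vert\le2\big(\Vert g-\psi\Vert_\mu+\delta\Vert g\Vert_\infty\big)H(\nu,\nu')
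\end{equation}
when $\nu,\nu'$ are within $\delta$ of $\mu$. Hence $\psi$ is a strict gradient if and only if for every $\eps>0$ there is a bounded $g$, with $\Vert g-\psi\Vert_\mu\le\eps$, such that
\begin{equation}\label{strict2}
\Vert(\nu g-s)-(\nu'g-s')\Vert\le\eps\big(H(\nu,\nu')+\Vert s-\theta_0\Vert+\Vert s'-\theta_0\Vert\big)
\end{equation}
for all $\nu\in\M_s$ and $\nu'\in\M_{s'}$ close enough to $\mu$. In particular, strict gradients form a closed set.

For example, consider finitely many equalities $\nu\Phi(\theta,\cdot)=0$, where $\Phi$ and its first two derivatives in $\theta$ are bounded and $\theta_0$ is well separated. A Taylor expansion shows that the influence function of any GMM estimator with full rank Jacobian satisfies \eqref{strict2}. Limits of such functions are then strict gradients too.

With infinitely many constraints, letting the number of moments grow does not always lead to $B$. Let $X=(Y,Z)\in[-1,1]\times[-\pi,\pi]$, and let $w$ be the density proportional to $|\cos z|^{1/2}$. Impose $\E Y=\theta$, and $\E u(Z)=\int uw$ for $u(z)=\cos jz$, $j\ge1$, and $u(z)=\sin jz$, $j\ge2$. The density of $Z$ must be $w(z)+t\sin z$, and positivity forces $t=0$. The bound is therefore $\E\operatorname{var}(Y|Z)$. However, $h=\sin Z/w(Z)$ is centered, square integrable and orthogonal to every $u$. So every GMM estimator based on finitely many of the constraints has asymptotic variance at least $\E\operatorname{var}(Y|Z)+(\E Yh)^2/\E h^2$.

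\section{Estimation of the parameter}\label{sec3}

\subsection{A moment condition selected from the data}\label{seccon}

The estimator solves an approximate moment condition $\mu\hat g-\hat r=\theta$, in which the function $\hat g$ and the vector $\hat r$ are learned from the sample. To build them we use the $f$-divergence
$$\D(\nu,\nu')=\int\frac{(q'-q)^2}{q+q'}\,d\lambda,\qquad H^2\le\D\le2H^2.$$

\begin{definition} Let $\mathcal A,\mathcal A'\subset\mathcal P$ be nonempty and convex, $f$ a bounded function and $a\in\mathbb R$. A \textit{separator} for $(\mathcal A,\mathcal A',f,a)$ is a function $\phi:\mathcal X\to[-1,1]$ together with a number $c$ such that
\begin{equation}\label{sep}
\nu(f+2\phi+\phi^2)\le c\le\nu'(f+2\phi-\phi^2)-a,\qquad \nu\in\mathcal A,\ \nu'\in\mathcal A'.
\end{equation}
\end{definition}
By Lemma \ref{dual}, a separator exists as soon as $\nu f-\nu'f+a\le\D(\nu,\nu')$ on $\mathcal A\times\mathcal A'$.

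Fix a refining sequence of finite partitions that generates the $\sigma$-field. Let $\mathcal G$ be the set of $\mathbb Q^d$-valued functions that are constant on the cells of one of them. It is countable, and dense in $L^2(\mu)^d$ for every $\mu$. Let $U_1,U_2,\dots$ be the closed balls of $\mathcal P$ with positive rational radius and center in a countable dense set. These balls are convex. A \textit{chart} is a pair $(g,U)$ made of a function $g\in\mathcal G$ and one of the balls. We fix an enumeration of the charts.

Split the sample into three blocks of size $N=\lfloor n/3\rfloor$, with empirical measures $\mu^{(1)},\mu^{(2)},\mu^{(3)}$. Let $\Theta_N=\Theta\cap N^{-1/2}\mathbb Z^d$, and let $e_1,\dots,e_d$ be the canonical basis. In this section, $\C_s$ stands for $\M_s$.

\medskip\noindent\textbf{Step 1 (preliminary estimates).} For $s,s'\in\Theta_N$ and $j\le N$ with $\C_{s'}\cap U_j\ne\emptyset$, let $a_{ss'j}$ be the infimum of $\D$ over $\C_s\times(\C_{s'}\cap U_j)$. Let $(\phi_{ss'j},c_{ss'j})$ be a separator for $(\C_s,\C_{s'}\cap U_j,0,a_{ss'j})$. Set
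\begin{align*}
\Gamma(s)&=\max_{s',j}\big\{N(2\mu^{(1)}\phi_{ss'j}-c_{ss'j})-j-\sqrt N\Vert s-s'\Vert\big\},\\
\hat\D(s)&=\max_{s',j}\big\{\mu^{(1)}(2\phi_{ss'j}-\phi_{ss'j}^2)-c_{ss'j}\big\}.
\end{align*}
Let $\tilde\theta$ minimize $\Gamma$ over $\Theta_N$. Put $\Delta=N^{-1/8}$. For $w=e_i$, and for $w=e_i+e_l$ with $i<l$, let $s_w$ be a point of $\Theta_N$ nearest to $\tilde\theta+\Delta w$. Define the symmetric matrix $\hat B$ by
$$w^\top\hat B^{-1}w=2\hat\D(s_w)/\Delta^2.$$
Finally, let $\tilde\mu\in\mathcal P$ be the histogram of the first block on the finest of the first $N$ partitions that has at most $\sqrt N$ cells.

\medskip\noindent\textbf{Step 2 (candidate charts).} Let $S=\{\tilde\theta,\tilde\theta+e_1/\sqrt N,\dots,\tilde\theta+e_d/\sqrt N\}$. For each level $k\le N$, let $(g_k,V_k)$ be the first chart $(g,U)$, among the first $N$, with the following properties. The level is discarded if there is none.
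\begin{description}
\item[a)] $\Vert g\Vert_\infty\le\log N$ and $\mu^{(1)}\Vert g\Vert^2\le\tr\hat B+1/k$.
\item[b)] The distance from $\tilde\mu$ to the center of $U$ is at most half the radius.
\item[c)] For all $s,s'\in S$, the set $\C_{s'}\cap U$ is nonempty, and
$$\Vert(\nu g-s)-(\nu'g-s')\Vert\le\frac{1+N\D(\nu,\nu')}{k^3\sqrt N},\qquad\nu\in\C_s,\ \nu'\in\C_{s'}\cap U.$$
\end{description}

\noindent\textbf{Step 3 (verification).} Let $\tau_k=\sqrt N/k^3$. For $s\in S$ and $e\in\{\pm e_1,\dots,\pm e_d\}$, property c) provides a separator $(\phi_{kse},c_{kse})$ for $(\C_s,\C_s\cap V_k,e^\top g_k/\tau_k,-1/N)$. Set
$$R_k(s,e)=\tau_k(c_{kse}-2\mu^{(2)}\phi_{kse})-e^\top s,\qquad R_k(e)=\max_{s\in S}R_k(s,e).$$
Level $k$ is \textit{accepted} if $R_k(e_i)+R_k(-e_i)\le1/(k\sqrt N)$ for all $i$. Let $\hat k$ be the largest accepted level, and put $\hat g=g_{\hat k}$ and $\hat r=(R_{\hat k}(e_i))_{i\le d}$.

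\medskip\noindent\textbf{Step 4 (method of moments).} Compute $\mu^{(3)}\hat g-\hat r$. The estimator $\hat\theta$ is the average of this quantity over the three cyclic orderings of the blocks.

\medskip
For given $N$, the separators are indexed by a finite set and are chosen in advance, so that $\hat\theta$ is measurable. We set $\hat\theta=0$ if some step is undefined.

The number $R_k(e)$ is an approximate upper confidence bound for $e^\top(\nu g_k-s)$, where $\nu\in\C_s$ is close to $\mu$. It is valid whether or not $V_k$ contains $\mu$, because the first inequality in \eqref{sep} holds on the whole fiber. It is tight when $V_k$ does contain a neighborhood of $\mu$. A badly placed ball is thus either rejected or harmless. Confidence bounds that are valid on a large convex class and tight on a smaller one appear in Cai and Low (2004). The estimate $\tilde\theta$ is a variant of the test estimators of Birg\'e (2006), and the rotation of the blocks follows Schick (1986) and Klaassen (1987).

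\begin{theorem}[Attainability of the bound]\label{main} Suppose that Assumption 1 holds. At every $\mu$ satisfying Assumptions 2 and 3, the estimator $\hat\theta$ is efficient and $\hat B$ converges to $B$ in probability.
\end{theorem}

This is an existence theorem, and we make no claim about the cost of computing $\hat\theta$.

\subsection{Necessity of the assumptions}

Convexity cannot be removed. For $\theta=\int p^2$ on uniformly bounded densities, the efficient influence function is a strict gradient, and yet this is one of the counterexamples of Ritov and Bickel (1990). We now turn to Assumption 3. Recall that a set is meager if it is a countable union of nowhere dense sets. When $\M$ is closed, the complement of a meager subset is dense in $\M$.

\begin{theorem}[Converse]\label{baire} Suppose that the fibers are disjoint and that the resulting map $\theta:\M\to\Theta$ is continuous.
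\begin{description}
\item[i)] For any estimator $T_n$, there is a meager subset of $\M$ outside of which the following holds: if \eqref{lin} is satisfied at $\mu$ with some centered $\psi\in L^2(\mu)^d$, then $\psi$ is a strict gradient.
\item[ii)] Outside a meager subset of $\M$, every Hellinger gradient is strict.
\end{description}
\end{theorem}

Part ii) adapts a theorem of Zaj\'i\v cek (1991). Category arguments of the kind used for i) appear in Putter and van Zwet (1996). Under Assumption 1, and among the laws satisfying Assumption 2, the two theorems settle the question of attainability up to a meager set. No estimator is efficient on an essentially larger set than $\hat\theta$, and it is generically enough that $\psi$ be a Hellinger gradient. The exceptional set in this last statement cannot be avoided.

\begin{theorem}\label{counter} There are a closed convex model $\M$, a bounded continuous affine parameter $\theta:\M\to\mathbb R$ and a set $\mathcal R\subset\M$ with the following properties. At every $\mu\in\mathcal R$, Assumption 2 holds with $B=1$, and $\psi$ is a Hellinger gradient. No estimator is $\sqrt n$-consistent at every point of $\mathcal R$.
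\end{theorem}

\subsection{Latent variables and known marginals}

In the next two classes of models, Assumption 3 does not have to be imposed.

Let $A$ be a latent variable with values in a countably generated space. Let $Q_\theta$, $\theta\in\Theta$, be joint laws of $(X,A)$ under which $A$ has a fixed reference law $G$ and the law of $X$ belongs to $\mathcal P$. Let $\mathcal E$ be the set of probability densities $\eta$ with respect to $G$ that are bounded away from zero and infinity, the bounds being unknown. We observe $X$, whose law $P_{\theta,\eta}$ is the marginal of $\eta(A)Q_\theta$.

This covers mixtures with an arbitrary kernel. It also covers nonlinear panel models, with $X=(Y,Z)$ and $A=(Z,\alpha)$. There $\eta$ is the joint density of the covariates $Z$ and the individual effect $\alpha$, and it need not be smooth or identified.

Write $\E_\theta$ and $\E_{\theta,\eta}$ for expectations under $Q_\theta$ and $\eta(A)Q_\theta$, and $\dot q_\theta$ for the score of $Q_\theta$. The efficient score $\tilde\ell$ at $\mu=P_{\theta_0,\eta_0}$ is the projection of $\E_{\theta_0,\eta_0}[\dot q_{\theta_0}|X]$ on
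$$\mathcal K=\{f\in L^2(\mu):\ \E_{\theta_0}[f(X)|A]=0\},$$
which is the space of moment functions of Bonhomme (2012). The efficient information is $I=\mu(\tilde\ell\tilde\ell^\top)$. We say that $\theta_0$ is identified if $P_{\theta,\eta}=\mu$ implies $\theta=\theta_0$.

\begin{theorem}\label{latent} Let $\Theta$ be compact. Let $\theta\mapsto Q_\theta$ be Hellinger continuous, and differentiable in quadratic mean at interior points. There are an estimator and a Lebesgue null set $\Theta^*$, depending only on $(Q_\theta)$, with the following property. The estimator is efficient, with $B=I^{-1}$, at every $P_{\theta_0,\eta_0}$ such that $\theta_0\notin\Theta^*$ is interior and identified and $I$ is invertible. The set $\Theta^*$ contains no $\theta$ at which $\eta\mapsto P_{\theta,\eta}$ is one-to-one.
\end{theorem}

No sufficient statistic, closed range or source condition is needed, and the efficient score may be discontinuous in $\theta$.

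For the second application, let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_L$. Let $\M$ consist of all laws in $\mathcal P$ with given marginals $\pi_1,\dots,\pi_L$, where $\lambda$ dominates their product. The parameter is $\theta=\nu f$, for a bounded real function $f$. Let $\psi$ be the residual of $f$ after projection on the closure in $L^2(\mu)$ of the functions $\sum_ja_j(x_j)$ with bounded $a_j$.

\begin{corollary}\label{marg} At every $\mu\in\M$ with $\psi\neq0$, the efficiency bound is $\mu\psi^2$, and $\hat\theta$ attains it.
\end{corollary}

Bickel et al.\ (1991) obtained this bound for two marginals under the condition $\mu\ge\alpha\,\pi_1\otimes\pi_2$ for some $\alpha>0$, which excludes correlated Gaussian laws. The new point here is that Assumption 2 holds with no such condition.

\section{Working with approximate constraints}\label{sec4}

Suppose now that the fibers are available only through approximations $\M^m_\theta$, produced for instance by numerical integration. We measure their accuracy in the Hellinger distance, which does not depend on how the constraints are written.
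\begin{itemize}
\item \textbf{Assumption 4:} The sets $\M_\theta^m\subset\mathcal P$ are nonempty and convex. There are a neighborhood of $\mu$ and a sequence $\varphi_m\to\infty$ such that, for all $\theta$ and $m$, each element of $\M_\theta$ in this neighborhood is within $1/\varphi_m$ of an element of $\M^m_\theta$, and the same holds with the two sets exchanged.
\end{itemize}
In the latent variable model with $|\log\eta|\le C$, this holds if $Q_\theta$ is replaced by a law with the same marginal $G$, at Hellinger distance at most $e^{-C/2}/\varphi_m$. Let $\hat\theta_m$ and $\hat B_m$ be the estimates of Section \ref{seccon}, computed with $\C_s=\M_s^m$.

\begin{theorem}[Robustness]\label{approx} Suppose that Assumptions 1 to 4 hold, and that $m=m(n)$ satisfies $n/\varphi_m^2\to0$. Then $\hat\theta_m$ is efficient at $\mu$, and $\hat B_m$ converges to $B$ in probability.
\end{theorem}

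The condition found by Rochet (2010) for finitely many constraints is thus unaffected by their number. No procedure can do with less. Take $\M_\theta=\{\mathcal N(\theta+a,1)\}$ for $|\theta|<2$, where $a\in[0,1]$, and obtain $\M_\theta^m$ by rounding $a$ down to a multiple of $1/\varphi_m$. At $\theta_0=-a$, the law of the data does not depend on $a$, and efficiency means that $\bar X_n-T_n=a+o_P(n^{-1/2})$. If $a$ is uniformly distributed, the left side is within $\eps/\sqrt n$ of $a$ with probability at most $2\eps(\varphi_m+1)/\sqrt n$. Efficiency for all $a$ therefore forces $n/\varphi_m^2\to0$.

\section{Appendix}

\subsection{Technical lemmas}

We often use the identity, valid for bounded $u$,
\begin{equation}\label{exp}
\nu u-\mu u=2\int u\sqrt p\,(\sqrt q-\sqrt p)\,d\lambda+\int u\,(\sqrt q-\sqrt p)^2\,d\lambda.
\end{equation}
The first lemma is a version of the duality in Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). The second is in the spirit of the robust tests of Baraud (2011).

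\begin{lemma}\label{dual} If $\nu f-\nu'f+a\le\D(\nu,\nu')$ on $\mathcal A\times\mathcal A'$, then $(\mathcal A,\mathcal A',f,a)$ has a separator.
\end{lemma}

\noindent\textit{Proof.} Let $F(\phi;\nu,\nu')=\nu'(f+2\phi-\phi^2)-\nu(f+2\phi+\phi^2)$. The set $\{|\phi|\le1\}$ is convex and weakly compact in $L^2(\lambda)$. On this set $F$ is concave and norm continuous in $\phi$, hence weakly upper semicontinuous. It is affine and $L^1$-continuous in $(\nu,\nu')$. At $\phi=(q'-q)/(q+q')$, its value is $\D(\nu,\nu')+\nu'f-\nu f\ge a$. The minimax theorem of Sion (1958) gives a single $\phi$ with $F\ge a$ on $\mathcal A\times\mathcal A'$. Take $c=\sup_{\nu\in\mathcal A}\nu(f+2\phi+\phi^2)$.

\begin{lemma}\label{dev} Let $\mu_N$ be the empirical measure of $N$ independent observations from $\mu$. For $|\phi|\le1$, $\nu\in\mathcal P$ and $x>0$, with probability at least $1-e^{-x}$,
$$2\mu_N\phi\le\nu(2\phi+\phi^2)+11H^2(\mu,\nu)+16x/N.$$
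\end{lemma}

\noindent\textit{Proof.} Put $h=H(\mu,\nu)$ and $\sigma^2=\nu\phi^2$. Exchanging $\mu$ and $\nu$ in \eqref{exp} gives $\mu\phi\le\nu\phi+2h\sigma+h^2$. Moreover, $\mu\phi^2\le2\sigma^2+2h^2$ and $4h\sigma\le\sigma^2/2+8h^2$. Hence
$$\mu(2\phi+\phi^2/4)\le\nu(2\phi+\phi^2)+11h^2.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\log\mu e^{\phi/8}\le\mu(2\phi+\phi^2/4)/16$. Apply Markov's inequality to $\exp(N\mu_N\phi/8)$.

\medskip
In the next three lemmas, Assumptions 1 to 3 hold. Either $\C_s=\M_s$, or $\C_s=\M_s^m$ under the conditions of Theorem \ref{approx}. In both cases, a submodel with score $\ell$ yields nonrandom laws $\nu_s\in\C_s$, for $s$ near $\theta_0$, whose densities satisfy
\begin{equation}\label{nus}
\big\Vert\sqrt{q_s}-\sqrt p-\tfrac12(s-\theta_0)^\top\ell\sqrt p\,\big\Vert_2=o(\Vert s-\theta_0\Vert)+o(N^{-1/2}).
\end{equation}
We denote by $s_0$ a point of $\Theta_N$ nearest to $\theta_0$. Thus $\Vert s_0-\theta_0\Vert$ and $H(\mu,\nu_{s_0})$ are $O(N^{-1/2})$. The letter $C$ stands for constants that do not depend on $N$.

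\begin{lemma}\label{chart} For every $\eps>0$, there are $g\in\mathcal G$ and $\delta>0$ with the following properties. First, $\Vert g\sqrt q-\psi\sqrt p\Vert_2\le\eps$ whenever $H(\mu,\nu)\le\delta$. Second, for $N$ large and all $\nu\in\C_s$, $\nu'\in\C_{s'}$ within $\delta$ of $\mu$,
$$\Vert(\nu g-s)-(\nu'g-s')\Vert\le\eps\big(H(\nu,\nu')+\Vert s-\theta_0\Vert+\Vert s'-\theta_0\Vert+N^{-1/2}\big).$$
\end{lemma}

\noindent\textit{Proof.} Choose $g$ with $\Vert g-\psi\Vert_\mu\le\eps/8$. Choose $\delta$ such that $2\delta\Vert g\Vert_\infty\le\eps/8$ and such that \eqref{strict} holds with $\eps/2$ within distance $2\delta$ of $\mu$. The first property follows. By \eqref{conv}, inequality \eqref{strict2} holds within distance $2\delta$, which settles the case of exact fibers. For approximate fibers, take $\delta$ small enough for Assumption 4 to apply, and replace $\nu,\nu'$ by elements of $\M_s,\M_{s'}$ at distance at most $1/\varphi_m$. This changes both sides of \eqref{strict2} by $O(1/\varphi_m)=o(N^{-1/2})$.

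\medskip
To each $\eps$ we associate this $g$, this $\delta$, and a ball $U_{j(\eps)}$ of our list. The ball is chosen within distance $\delta/2$ of $\mu$, and such that the distance from $\mu$ to its center is less than a quarter of its radius.

\begin{lemma}\label{pilot} $H(\tilde\mu,\mu)=o_P(1)$ and $\tilde\theta=\theta_0+O_P(N^{-1/2})$.
\end{lemma}

\noindent\textit{Proof.} The expected $L^1$ distance between the histogram and its mean is at most $N^{-1/4}$. This mean tends to $p$ in $L^1$ by martingale convergence. This gives the first claim.

For the second, $\nu_{s_0}$ satisfies the first inequality of \eqref{sep} for every separator entering $\Gamma(s_0)$. By Lemma \ref{dev}, for $y>0$,
$$\mathbb P(\Gamma(s_0)>C+y)\le\sum_{s',j}e^{-(y+j+\sqrt N\Vert s_0-s'\Vert)/16}\le Ce^{-y/16}.$$
Next, apply Lemma \ref{chart} with $\eps=1/2$, and let $j=j(1/2)$. Take $\nu\in\C_s$ and $\nu'\in\C_{s_0}\cap U_j$. If $H(\nu,\nu')\le\delta/2$, the lemma and the bound $\Vert(\nu-\nu')g\Vert\le2\Vert g\Vert_\infty H(\nu,\nu')$ give
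$$\Vert s-s_0\Vert\le C\big(H(\nu,\nu')+N^{-1/2}\big).$$
This also holds if $H(\nu,\nu')>\delta/2$, because $\Theta$ is bounded. Put $z_s=\sqrt N\Vert s-s_0\Vert$. There are thus $\kappa,K_0>0$ such that $Na_{ss_0j}\ge\kappa z_s^2$ whenever $z_s\ge K_0$.

For $N$ large we have $\nu_{s_0}\in U_j$, so the second inequality of \eqref{sep} applies to $\nu_{s_0}$. Use Lemma \ref{dev} with $-\phi_{ss_0j}$ and $x=\kappa z_s^2/32$. For $K\ge K_0$, we obtain
$$\Gamma(s)\ge\kappa z_s^2/2-z_s-C\quad\text{for all }s\in\Theta_N\text{ with }z_s\ge K,$$
except with probability at most $\sum_{z\in\mathbb Z^d,\Vert z\Vert\ge K}e^{-\kappa\Vert z\Vert^2/32}$. Since $\Gamma(\tilde\theta)\le\Gamma(s_0)$, it follows that $\limsup_N\mathbb P(z_{\tilde\theta}\ge K)$ tends to zero as $K\to\infty$.

\begin{lemma}\label{info} $\hat B$ converges to $B$ in probability.
\end{lemma}

\noindent\textit{Proof.} Fix $w$, and put $b=B^{-1}w$ and $\iota=w^\top B^{-1}w$. We must show that $\hat\D(s_w)/\Delta^2\to\iota/2$. The number of separators in Step 1 is polynomial in $N$. By Hoeffding's inequality, replacing $\mu^{(1)}$ by $\mu$ changes $\hat\D$ by $o_P(\Delta^2)$, uniformly in $s$. Call the resulting function $\bar\D$. By Lemma \ref{pilot}, it suffices to study $\bar\D(s)$ uniformly over $\Vert s-\theta_0-\Delta w\Vert\le N^{-1/4}$.

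For all $\phi,\nu,\nu'$, maximizing the integrand pointwise gives
\begin{equation}\label{var}
\nu'(2\phi-\phi^2)-\nu(2\phi+\phi^2)\le\D(\nu,\nu').
\end{equation}
By \eqref{sep}, \eqref{var} and \eqref{nus}, for any submodel,
$$\bar\D(s)\le\D(\nu_s,\mu)\le2H^2(\nu_s,\mu)=\tfrac12\Delta^2\big(\Vert w^\top\ell\Vert_\mu^2+o(1)\big).$$
Letting $\ell$ approach $B^{-1}\psi$, we get $\limsup\bar\D(s)/\Delta^2\le\iota/2$.

For the lower bound, take $\eps\in(0,1)$, with the associated $g$ and $j=j(\eps)$. Since $\nu_{s_0}\in U_j$ and $H(\mu,\nu_{s_0})=O(N^{-1/2})$, the second inequality of \eqref{sep} gives $\bar\D(s)\ge a_{ss_0j}-O(N^{-1/2})$. To bound $a_{ss_0j}$ from below, we need only consider $\nu\in\C_s$ and $\nu'\in\C_{s_0}\cap U_j$ with $\D(\nu,\nu')\le\iota\Delta^2/2$. For $N$ large, Lemma \ref{chart} applies to such a pair and gives
$$\Vert(\nu-\nu')g-\Delta w\Vert\le C\eps\Delta,\qquad(\nu+\nu')(b^\top g)^2\le2\iota+C\eps,$$
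with $C$ independent of $\eps$. Inserting $\phi=-\Delta b^\top g/2$ in \eqref{var}, we find
$$\D(\nu,\nu')\ge\Delta b^\top(\nu-\nu')g-\tfrac14\Delta^2(\nu+\nu')(b^\top g)^2\ge\Delta^2(\iota/2-C\eps).$$
As $\eps$ is arbitrary, the lemma follows.

\subsection{Proofs}

\noindent\textbf{Proof of Theorems \ref{main} and \ref{approx}:} Fix a submodel, with score $\ell$ and laws $\nu_s$ as in \eqref{nus}. We first show that
\begin{equation}\label{cert}
1/\hat k=o_P(1)\qquad\text{and}\qquad\max_{s\in S}\Vert\nu_s\hat g-s-\hat r\Vert=o_P(N^{-1/2}).
\end{equation}
Work on the event $\Omega_K=\{\sqrt N\Vert\tilde\theta-\theta_0\Vert\le K\}$. There, for $N$ large, $S\subset\Theta_N$ and $NH^2(\mu,\nu_s)\le C$ for all $s\in S$. Constants may now depend on $K$ and on the submodel, but not on the level.

Condition on the first block. Apply Lemma \ref{dev} to the second block, with the functions $\pm\phi_{kse}$, the law $\nu_s$ and $x=k$. Given $k_0$, all these bounds hold simultaneously for $k\ge k_0$, except with probability at most $4d(d+1)\sum_{k\ge k_0}e^{-k}$. Combined with \eqref{sep}, they give
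\begin{align}
R_k(s,e)&\ge e^\top(\nu_sg_k-s)-Ck^{-2}N^{-1/2}&&\text{in all cases},\label{valid}\\
R_k(s,e)&\le e^\top(\nu_sg_k-s)+Ck^{-2}N^{-1/2}&&\text{if }\nu_s\in V_k.\label{tight}
\end{align}

We claim that a large fixed level $k_0$ is then accepted, except on an event whose probability tends to zero. Take $\eps$ small in terms of $k_0$ and $K$, and consider the chart $(g,U_{j(\eps)})$. It satisfies a) with probability tending to one, by Lemma \ref{info} and because $\Vert g-\psi\Vert_\mu\le\eps$. It satisfies b) with probability tending to one, by Lemma \ref{pilot}.

It also satisfies c) for $N$ large. Indeed, its ball contains the laws $\nu_s$, $s\in S$. If $H(\nu,\nu')>\delta/2$, the left side of c) is bounded and the right side tends to infinity. Otherwise Lemma \ref{chart} bounds the left side by
$$\eps\big(H(\nu,\nu')+(2K+3)N^{-1/2}\big)\le\eps(2K+4)\,\frac{1+N\D(\nu,\nu')}{\sqrt N},$$
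which suffices if $\eps(2K+4)\le k_0^{-3}$.

So the chart $(g_{k_0},V_{k_0})$ exists, and it comes no later than $(g,U_{j(\eps)})$ in the enumeration. It belongs to a finite list that does not depend on $N$, hence its radius is bounded below. By b) and the consistency of $\tilde\mu$, the ball $V_{k_0}$ contains all the $\nu_s$, $s\in S$, with probability tending to one. Then \eqref{tight} and c) yield
$$R_{k_0}(e_i)+R_{k_0}(-e_i)\le Ck_0^{-2}N^{-1/2}.$$
This proves the claim for $k_0\ge C$.

Consequently $\hat k\ge k_0$, and \eqref{valid} applies at level $\hat k$. Use it with $e_i$ and $-e_i$, together with the acceptance of $\hat k$. For all $s\in S$ and $i\le d$, we get
$$-\hat k^{-1}-C\hat k^{-2}\le\sqrt N\,e_i^\top(\nu_s\hat g-s-\hat r)\le C\hat k^{-2}.$$
Letting $N$, then $k_0$, then $K$ tend to infinity proves \eqref{cert}.

We now identify the limit of $\hat g$. Hoeffding's inequality, applied to at most $N$ functions bounded by $\log^2N$, gives $(\mu^{(1)}-\mu)\Vert\hat g\Vert^2=o_P(1)$. With a), \eqref{cert} and Lemma \ref{info}, this yields
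\begin{equation}\label{norm} \Vert\hat g\Vert_\mu^2\le\tr B+o_P(1). \end{equation}
Since $\Vert\hat g\Vert_\infty\le\log N$, relations \eqref{exp}, \eqref{nus} and \eqref{norm} show that
$$\nu_s\hat g=\mu\hat g+\mu(\hat g\ell^\top)(s-\theta_0)+o_P(N^{-1/2}),\qquad s\in S.$$
Insert this in \eqref{cert}. Subtracting the relation at $s=\tilde\theta$ from the one at $s=\tilde\theta+e_i/\sqrt N$ gives $\mu(\hat g\ell^\top)=\mathrm{Id}+o_P(1)$. The relation at $s=\tilde\theta$ then gives
\begin{equation}\label{nobias} \mu\hat g-\hat r=\theta_0+o_P(N^{-1/2}). \end{equation}
The submodel was arbitrary, and $\hat g$ does not depend on it. By \eqref{norm} we may let $\ell$ approach $B^{-1}\psi$, so that $\mu(\hat g\psi^\top)=B+o_P(1)$. Therefore
$$\Vert\hat g-\psi\Vert_\mu^2=\Vert\hat g\Vert_\mu^2-2\tr\mu(\hat g\psi^\top)+\tr B\le o_P(1).$$
The third block is independent of $\hat g$. By Chebyshev's inequality, $(\mu^{(3)}-\mu)(\hat g-\psi)=o_P(N^{-1/2})$. Together with \eqref{nobias}, this gives
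$$\mu^{(3)}\hat g-\hat r=\theta_0+\mu^{(3)}\psi+o_P(N^{-1/2}).$$
Averaging over the three orderings yields \eqref{lin}.

\bigskip\noindent\textbf{Proof of Theorem \ref{baire}:} Let $\mu_n$ be the empirical measure of the whole sample, and put $r_g(\nu)=\nu g-\theta(\nu)$. For $g\in\mathcal G$, rational $\eps>0$ and $i\ge1$, let $F(g,\eps,i)$ be the set of $\nu\in\M$ such that
$$\mathbb P_\nu\big(\sqrt n\,\Vert\mu_ng-T_n-r_g(\nu)\Vert>\eps\big)\le1/20\quad\text{for all }n\ge i.$$
The map $r_g$ is continuous, and $\nu\mapsto\nu^{\otimes n}$ is continuous in total variation. By Fatou's lemma the probability above is lower semicontinuous in $\nu$, so $F(g,\eps,i)$ is closed in $\M$. The union of the boundaries of these countably many closed sets is meager.

Let $\mu$ lie outside this union and satisfy \eqref{lin}. Given $\eps$, choose $g$ with $\Vert g-\psi\Vert_\mu\le\eps/10$. By Chebyshev's inequality, $\mu$ belongs to some $F(g,\eps,i)$, and hence to its interior. Take distinct $\nu,\nu'$ in this set, so close to $\mu$ that $n=\lfloor H(\nu,\nu')^{-2}\rfloor\ge i$. The Hellinger affinity of their $n$-fold products is $(1-H^2(\nu,\nu')/2)^n\ge1/2$. By the Cauchy--Schwarz inequality, the minimum of the two product densities has integral at least $1/8>2/20$. So there is a sample at which $\mu_ng-T_n$ is within $\eps/\sqrt n$ of both $r_g(\nu)$ and $r_g(\nu')$. Hence
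$$\Vert r_g(\nu)-r_g(\nu')\Vert\le2\eps/\sqrt n\le3\eps H(\nu,\nu').$$
This is \eqref{strict2} with $3\eps$ in place of $\eps$, which proves i).

For ii), consider instead the set of $\nu\in\M$ such that $\Vert r_g(\nu)-r_g(\nu')\Vert\le\eps H(\nu,\nu')$ for all $\nu'\in\M$ with $H(\nu,\nu')<1/i$. It is closed. If $\psi$ is a Hellinger gradient at $\mu$, then $\Vert\theta(\nu')-\theta_0\Vert=O(H(\mu,\nu'))$. By \eqref{conv}, for every $\eps$ the law $\mu$ belongs to such a set, with $\Vert g-\psi\Vert_\mu\le\eps$. If $\mu$ lies on none of the boundaries, it is an interior point, and \eqref{strict2} follows.

\bigskip\noindent\textbf{Proof of Theorem \ref{counter}:} For integers $M_k$ to be chosen below, set
$$y_k=\frac{2^{-k}}{2M_k-1},\qquad\xi_k=\frac{\sqrt{y_k}}k,\qquad n_k=\frac{k^4}{y_k}.$$
Let $X=(Y,Z)$, where $Y\in\{-1,1\}$ and $Z$ takes the values $(k,j)$ with $k\ge1$ and $1\le j\le2M_k$. The model consists of all laws such that $\nu(Z=(k,j))=y_k(1-w_{kj})$, where $(w_{kj})_j$ is a probability vector for each $k$. It is closed and convex. The parameter
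$$\theta(\nu)=\nu Y+\sum_k\xi_k\sum_{j\le M_k}w_{kj}$$
is bounded, affine and continuous. Let $\mathcal R$ be the set of laws under which $Y$ is a fair sign independent of $Z$ and each vector $(w_{kj})_j$ is concentrated on one index $j_k$.

Let $\mu\in\mathcal R$. For $\nu\in\M$, put $u_k=1-w_{kj_k}\in[0,1]$. The values $(k,j_k)$ are $\mu$-null, so $h=H(\mu,\nu)$ satisfies $h^2\ge\sum_ky_ku_k$. For every $K$,
$$|\theta(\nu)-\theta(\mu)-\nu Y|\le\sum_k\xi_ku_k\le h^2\max_{k\le K}\frac{\xi_k}{y_k}+h\Big(\sum_{k>K}k^{-2}\Big)^{1/2}.$$
The left side is thus $o(h)$, and by \eqref{exp} the function $\psi=Y$ is a Hellinger gradient. It is also the score of the submodel $(1+(s-\theta_0)Y)\mu$. Hence Assumption 2 holds with $B=1$.

Now draw the indices $j_k$ independently and uniformly, and take $n_k$ observations. Given the sample and the other indices, $j_k$ is uniform on the set of $j$ for which $(k,j)$ has not been observed. Each $j\ne j_k$ is unobserved with probability $(1-y_k)^{n_k}$, which tends to $e^{-k^4}$ as $M_k\to\infty$, and these events are negatively correlated. By Chebyshev's inequality we can choose $M_k$ such that, with probability at least $1/2$, each of the ranges $j\le M_k$ and $j>M_k$ contains at least a third of the unobserved indices.

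On this event, $\theta$ takes two values at distance $\xi_k=k/\sqrt{n_k}$, each with conditional probability at least $1/3$. For any estimator, the average over $\mu$ of
$$\mathbb P_\mu\big(\sqrt{n_k}\,|T_{n_k}-\theta(\mu)|\ge k/2\big)$$
is therefore at least $1/6$. By the reverse Fatou lemma, the upper limit of this probability as $k\to\infty$ is at least $1/6$ for some $\mu\in\mathcal R$.

\bigskip\noindent\textbf{Proof of Theorem \ref{latent}:} \textit{The exceptional set.} For bounded $\zeta$, let $P_{\theta,\zeta}$ be the $X$-marginal of the signed measure $\zeta(A)Q_\theta$. Let $\Theta^*$ be the set of interior $\theta$ for which there are a function $\zeta_\theta$ with $|\zeta_\theta|\le1$ and a $Q_\theta$-square integrable $f_\theta(X)$ such that
$$P_{\theta,\zeta_\theta}=0,\qquad\E_\theta[f_\theta|A]=0,\qquad v_\theta:=\E_\theta[f_\theta\zeta_\theta\dot q_\theta]\ne0.$$
If $\eta\mapsto P_{\theta,\eta}$ is one-to-one, the first condition forces $\zeta_\theta=0$, so $\theta\notin\Theta^*$. For $\theta\in\Theta^*$, fix such functions with $\Vert v_\theta\Vert=1$. Let $\rho$ be a metric for the weak$^*$ topology on the unit ball of $L^\infty(G)$, which is compact.

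Fix $\theta\in\Theta^*$, and let $\theta'\in\Theta^*\setminus\{\theta\}$ vary so that $t=\Vert\theta'-\theta\Vert\to0$ and $\rho(\zeta_{\theta'},\zeta_\theta)\to0$. For $\gamma>0$, put $u=f_\theta\mathbf 1\{|f_\theta|\le\gamma/t\}\zeta_{\theta'}$. We have $\E_{\theta'}u=0$. Since $\E_\theta[f_\theta\zeta_{\theta'}]=0$, we also have
$$|\E_\theta u|\le(t/\gamma)\,\E_\theta[f_\theta^2\mathbf 1\{|f_\theta|>\gamma/t\}]=o(t).$$
Finally, $\E_\theta[u\dot q_\theta]\to v_\theta$. Identity \eqref{exp}, applied to $Q_\theta$ and $Q_{\theta'}$, gives $|v_\theta^\top(\theta'-\theta)|\le C\gamma t+o(t)$. As $\gamma$ is arbitrary, there is an integer $i(\theta)$ such that
$$|v_\theta^\top(\theta'-\theta)|\le\tfrac14\Vert\theta'-\theta\Vert\quad\text{if }\theta'\in\Theta^*\text{ and }\Vert\theta'-\theta\Vert+\rho(\zeta_{\theta'},\zeta_\theta)<1/i(\theta).$$
By separability, $\Theta^*$ splits into countably many pieces on each of which $i(\theta)$ is a constant $i$, the last distance stays below $1/i$, and $v_\theta$ stays within $1/4$ of a fixed unit vector $v$. On such a piece, $|v^\top(\theta'-\theta)|\le\Vert\theta'-\theta\Vert/2$. The piece thus lies in the graph of a Lipschitz function on $v^\perp$, and $\Theta^*$ is Lebesgue null.

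\textit{The estimator.} For an integer $K\ge1$, the set $\mathcal E_K=\{\eta\in\mathcal E:|\log\eta|\le K\}$ is convex, and compact and metrizable for the weak$^*$ topology. For bounded $g$, the map $(\theta,\eta)\mapsto P_{\theta,\eta}g$ is continuous on $\Theta\times\mathcal E_K$. Let $\M(K)$ be the corresponding model, and $K_0$ the least $K$ with $\mu\in\M(K)$.

Consider the distance $\sum_i2^{-i}|\nu(F_i)-\nu'(F_i)|$, where the $F_i$ are the cells of our partitions. In this distance, the empirical measure is within $O_P(n^{-1/2})$ of $\mu$. By compactness, $\mu$ is at positive distance from $\M(K)$ for $K<K_0$. Let $\hat K$ be the least $K$ for which the empirical measure is within $n^{-1/4}$ of $\M(K)$, or $1$ if there is none. Then $\mathbb P(\hat K=K_0)\to1$. We use the estimator of Theorem \ref{main} for the model $\M(\hat K+1)$. It remains to check Assumptions 2 and 3 in $\M(K)$, with $K=K_0+1$ and $\psi=I^{-1}\tilde\ell$.

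\textit{Scores.} Since $\theta_0\notin\Theta^*$, the projection of $\E_{\theta_0,\eta}[\dot q_{\theta_0}|X]$ on $\mathcal K$ is the same for all $\eta\in\mathcal E$ with $P_{\theta_0,\eta}=\mu$. We may therefore assume that $\eta_0\in\mathcal E_{K_0}$. For bounded $b$ with values in $\mathbb R^d$ and $\int b\eta_0\,dG=0$, put $\eta_s=\eta_0(1-(s-\theta_0)^\top b)$. Differentiability in quadratic mean passes to marginals, the score being replaced by its conditional expectation (Bickel et al.\ (1993), Appendix A.5). So $P_{s,\eta_s}$ is a submodel with score $\E_{\theta_0,\eta_0}[\dot q_{\theta_0}-b(A)|X]$.

A centered function is orthogonal to all the $\E_{\theta_0,\eta_0}[b(A)|X]$ exactly when it lies in $\mathcal K$. Hence $\tilde\ell$ is a limit of scores. The remaining part of Assumption 2 follows from Assumption 3.

\textit{Strictness.} Put $D_g(\eta)=\E_{\theta_0}[g(X)\eta(A)\dot q_{\theta_0}^\top]$. The map $D_\psi$ is weak$^*$ continuous on $\mathcal E_K$, and it equals $\mathrm{Id}$ at every $\eta$ with $P_{\theta_0,\eta}=\mu$. By compactness and identification, $P_{s,\eta}\to\mu$ therefore implies $s\to\theta_0$ and $D_\psi(\eta)\to\mathrm{Id}$.

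Let $g$ be bounded, with $\Vert g-\psi\Vert_\mu\le\eps$. Below, $C$ does not depend on $\eps$ or $g$. On $\mathcal E_K$ we have $P_{\theta_0,\eta}\le e^{2K}\mu$, hence $\Vert D_g(\eta)-D_\psi(\eta)\Vert\le C\eps$. For $P_{s,\eta}$ close enough to $\mu$, identity \eqref{exp} for the laws $Q_s$ then gives
$$\Vert P_{s,\eta}g-P_{\theta_0,\eta}g-(s-\theta_0)\Vert\le C\eps\Vert s-\theta_0\Vert.$$
Moreover $P_{\theta_0,\eta}\psi=0$ for all $\eta$, so that
$$\Vert(P_{\theta_0,\eta}-P_{\theta_0,\eta'})g\Vert=\Vert(P_{\theta_0,\eta}-P_{\theta_0,\eta'})(g-\psi)\Vert\le C\eps H(P_{\theta_0,\eta},P_{\theta_0,\eta'}).$$
Finally, $H(P_{s,\eta},P_{\theta_0,\eta})\le e^{K/2}H(Q_s,Q_{\theta_0})\le C\Vert s-\theta_0\Vert$. These three bounds give \eqref{strict2} with $C\eps$ in place of $\eps$.

\bigskip\noindent\textbf{Proof of Corollary \ref{marg}:} If $g=f-\sum_ja_j(x_j)$ with bounded $a_j$, then $\nu g-\theta(\nu)$ is constant on $\M$. Such functions approximate $\psi$, which is thus a strict gradient. It remains to find a submodel with score $h=\psi/\mu\psi^2$. We perturb $\mu$ and then repair the marginals, by the rounding device of Altschuler et al.\ (2017).

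Let $h_t=h\mathbf 1\{|th|\le1/2\}$ and $\sigma_t=(1+th_t)\mu$. The $j$-th marginal of $\sigma_t$ is $(1+u_j)\pi_j$, where $u_j$ is the conditional mean of $th_t$ given $x_j$. Since $h$ has zero conditional mean,
$$\pi_j|u_j|\le\mu\big(|th|\mathbf 1\{|th|>1/2\}\big)=o(t^2).$$
Multiply $\sigma_t$ by $\prod_j\min\{1,(1+u_j)^{-1}\}$. This removes a mass at most $\sum_j\pi_j|u_j|$, and leaves a measure $\sigma_t'$ with marginals $\pi_j-\rho_j$, where $\rho_j\ge0$. The measures $\rho_j$ have a common mass $\beta=o(t^2)$. Hence
$$\nu_t=\sigma_t'+\beta^{1-L}\rho_1\otimes\dots\otimes\rho_L,$$
with the last term omitted if $\beta=0$, belongs to $\M$. It is within $o(t^2)$ of $\sigma_t$ in total variation, and $\nu_tf=\theta_0+t+o(t)$.

For $s$ near $\theta_0$, we can thus choose $t\sim s-\theta_0$ and $\alpha\le1$, with $\alpha\to1$, such that $\mu_s=(1-\alpha)\mu+\alpha\nu_t$ lies in $\M_s$. This law is within $o(t^2)$ of $(1+\alpha th_t)\mu$ in total variation, hence within $o(|t|)$ in the Hellinger distance. By dominated convergence, $(\sqrt{1+\alpha th_t}-1)/t\to h/2$ in $L^2(\mu)$. So $(\mu_s)$ is a submodel with score $h$, and Theorem \ref{main} applies.

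\end{document}
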